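\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{From a one-dimensional congestion game to the best reply strategy: the order of the limits matters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barker \cite{Barker} reaches the mean field best reply strategy (BRS) from an $N$-player stochastic game by sending $N$ to infinity and the planning horizon $\tau$ to zero, in either order. We ask whether these limits still commute for the local congestion cost of his pedestrian example. We work in one dimension, with players who replan continuously and use the open-loop Nash equilibrium that minimises the potential of the game. For one population on the line, with a regular convex terminal cost, we find the joint limit whenever $N^2\tau\to\theta\in[0,\infty]$. It is the BRS if and only if $\theta=\infty$. Congestion disappears if $\theta=0$, and each intermediate $\theta$ gives a different nonlinear diffusion. On the circle we also identify the limit $\tau\to0$ at fixed $N$: the players reflect off each other and overtake at an explicit rate. For two populations without terminal costs, a theorem of Seo then gives the Maxwell--Stefan equations in place of the BRS system.
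\end{abstract}

\subsubsection*{Key words}
Best reply strategy, model predictive control, congestion, hydrodynamic limit, gradient flows

\subsubsection*{AMS subject classification}
Primary: 49N80, 91A16, 60K35; Secondary: 49Q22, 60J55.

\section{Introduction}

The best reply strategy (BRS) describes agents who move down the gradient of their current cost. Degond, Herty and Liu \cite{DHL} connected it to differential games through model predictive control (MPC), in which a rescaled game is solved repeatedly over a short horizon $\tau$. Barker \cite{Barker} added noise and a terminal cost, and arranged the argument as a square:
\[
\begin{array}{ccc}
N\text{-player game}&\xrightarrow{\ \tau\to0\ }&N\text{-player BRS}\\[2pt]
\big\downarrow{\scriptstyle N\to\infty}&&\big\downarrow{\scriptstyle N\to\infty}\\[2pt]
\text{mean field game}&\xrightarrow{\ \tau\to0\ }&\text{mean field BRS}.
\end{array}
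\]
His derivation assumes regular non-local costs, but he applies it to pedestrians who pay the local density $m(x)$. For one population with unit noise and terminal cost $g$, the resulting equation is
\begin{equation}\label{eq:BRS}
\partial_tm=\tfrac12\partial_x^2m+\partial_x\big(m\,\partial_x(m+g)\big).
\end{equation}
Does the square commute for this cost? In one dimension the question can be posed without any smoothing. The density of the other players is a sum of Dirac masses, so each player pays for their collision local times. (In higher dimensions the players never meet.)

We answer the question for players who replan continuously, using the open-loop Nash equilibrium that minimises the potential of the game. The deciding quantity is $N\sqrt\tau$, which is roughly the number of players one can meet within the horizon. Consider one population on the line, with $g$ convex and $g',g''$ bounded. Theorem \ref{thm:main} shows that if $N\to\infty$, $\tau\to0$ and $N^2\tau\to\theta$, then the empirical measure converges to the gradient flow solution of
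\begin{equation}\label{eq:limit}
\partial_tm=\partial_x^2P_\theta(m)+\partial_x(mg').
\end{equation}
Here $P_\infty(r)=(r+r^2)/2$, which gives \eqref{eq:BRS}, and $P_0(r)=r/2$, which contains no congestion at all. In between, $P_\theta(r)=(r+\beta(\theta)r^2)/2+O(r^3)$ as $r\to0$, where
\begin{equation}\label{eq:beta}
\beta(\theta)=2\sqrt{2\theta/\pi}-2\theta+2\theta e^{1/(2\theta)}\operatorname{erfc}\big(1/\sqrt{2\theta}\big)
\end{equation}
increases strictly from $0$ to $1$. So the square does not commute, and $N^2\tau\to\infty$ is exactly the condition for the BRS to be valid.

The top right corner of the square is nevertheless not a system of independent players. Theorem \ref{thm:fixedN} identifies it, on the circle and for absolutely continuous initial laws, as a system with semi-permeable collisions. Along this route, aversion between two crowds acts as a friction instead of a pressure.

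Earlier rigorous work takes one limit at a time. At the mean field level, Bardi and Cardaliaguet \cite{BC} obtain the BRS from heavily discounted games with non-local costs. See also \cite{RSSS} for deterministic variational problems, \cite{GMR} for games of controls, and \cite{BDW} for a comparison of stationary states. At a fixed horizon, local couplings are related to $N$-player games with mollified costs in \cite{Card,FGL}, and to an explicitly solvable ergodic game in \cite{CCP}. For particles with a prescribed pair potential, Oelschl\"ager \cite{Oel} and Varadhan \cite{Var} found mean field and thermodynamic pressures respectively, and our cases $\theta=\infty$ and $0<\theta<\infty$ are analogous. Here, however, the force comes from a Hamilton--Jacobi--Bellman (HJB) equation in $N$ variables with a singular source, and it is not a sum over pairs. We know of no earlier treatment of the joint limit for a local cost.

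The key to the proof is that the value function is convex on the set of ordered configurations. This lets us deduce convergence of the dynamics from convergence of free energies, a strategy due to Ambrosio, Savar\'e and Zambotti \cite{ASZ} and, for ordered particles, to Berman and \"Onnheim \cite{BO}. A related approach to short-range pair interactions appears in \cite{MS}.

Section 2 solves the short-horizon game and proves the convexity. Section 3 constructs $P_\theta$ and takes the joint limit. Section 4 treats fixed $N$ and two crowds, and Section 5 lists open questions. The Appendix states the facts about gradient flows that we use.

\section{Model predictive control of a game with contact costs}

\subsection{The $N$-player game on a short horizon}

The players move on $\R$ or on $\T=\R/\mathbb Z$ according to
\[
dX_i(s)=u_i(s)\,ds+dB_i(s),\qquad X(0)=x,\qquad 0\le s\le\tau.
\]
Controls are open-loop: they are square integrable and progressively measurable for the filtration of the Brownian motion $B=(B_i)_i$. We write $\E_x$ for expectation when $u=0$, and
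\[
L_{ij}(t)=\int_0^t\delta(X_i-X_j)\,ds=\lim_{\eps\to0}\frac1{2\eps}\int_0^t\mathbf 1_{\{|X_i-X_j|<\eps\}}\,ds .
\]
Player $i$ minimises
\begin{equation}\label{eq:cost}
J_i(u)=\E\Big[\int_0^\tau\frac{u_i^2}2\,ds+\frac1{N\tau}\sum_{j\ne i}\lambda_{ij}L_{ij}(\tau)+g_i(X_i(\tau))\Big].
\end{equation}
This is the rescaled cost of \cite[Sections 3.4 and 4.2]{Barker} with $\Delta t=\tau$. We have absorbed his factor $1/T$ into $g_i$, and we normalise by $N$ instead of $N-1$. Throughout we assume:
\begin{itemize}
\item[\textbf A] $\lambda_{ij}=\lambda_{ji}>0$, and each $g_i$ is $C^2$ with $g_i'$ and $g_i''$ bounded.
\end{itemize}
Set $G(x)=\sum_ig_i(x_i)$ and
\[
\Phi=\frac1{N\tau}\sum_{i<j}\lambda_{ij}L_{ij}(\tau)+G(X(\tau)),\qquad J(u)=\E\Big[\frac12\int_0^\tau|u|^2ds+\Phi\Big].
\]
Since $J-J_i$ does not depend on $u_i$, a minimiser of the potential $J$ is a Nash equilibrium.

\begin{lem}\label{lem:value}
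The function $U(x)=-\log\E_xe^{-\Phi}$ is Lipschitz and equals $\min_uJ(u)$. The minimiser is unique. It is given by a bounded feedback, whose value at time $0$ is $-\nabla U$.
\end{lem}

\begin{proof}
Let $\mathcal V=(N\tau)^{-1}\sum_{i<j}\lambda_{ij}\delta(x_i-x_j)$. Choose an even function $\chi$, smooth away from $0$, equal to $|z|/2$ near $0$ and constant for $|z|\ge1/4$. Put $F=G-(N\tau)^{-1}\sum_{i<j}\lambda_{ij}\chi(x_i-x_j)$. Then $\nabla F$ and $\frac12\Delta F+\mathcal V$ are bounded functions. Hence the linear problem
\[
\partial_sy=\tfrac12\Delta y-\nabla F\cdot\nabla y+\big(\tfrac12|\nabla F|^2-\tfrac12\Delta F-\mathcal V\big)y,\qquad y(0)=e^{F-G},
\]
has a solution that is locally in $W^{1,2}_p$ for $s>0$ and all $p<\infty$, with $y$, $1/y$ and $\nabla y$ bounded on $[0,\tau]$. The function $\hat U=F-\log y$ solves the HJB equation
\[
\partial_s\hat U=\tfrac12\Delta\hat U-\tfrac12|\nabla\hat U|^2+\mathcal V,\qquad\hat U(0)=G .
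\]
The law of $X$ is absolutely continuous with respect to Wiener measure, so the It\^o--Krylov and Tanaka formulas apply. With $p_s=\nabla\hat U(\tau-s,X(s))$, they give
\[
\Phi=\hat U(\tau,x)+\int_0^\tau p_s\cdot dX(s)+\frac12\int_0^\tau|p_s|^2ds .
\]
Taking $u=0$ and exponentiating shows that $U=\hat U(\tau,\cdot)$. For general $u$ we get $J(u)=U(x)+\frac12\E\int_0^\tau|u+p|^2ds$. The equation with feedback $u=-p$ has a unique strong solution because its drift is bounded \cite{Ver}.
\end{proof}

\begin{defn}
The MPC dynamics with horizon $\tau$ are obtained by solving the game afresh at each instant and applying its initial control:
\begin{equation}\label{eq:MPC}
dX(t)=-\nabla U(X(t))\,dt+dB(t).
\end{equation}
\end{defn}

\begin{rmk}
This is how the short-horizon value function enters the forward equation in \cite[Section 3.4]{Barker}. If $\delta$ is replaced by a fixed smooth even bump, differentiating under the expectation shows that $-\nabla U$ tends to the $N$-player BRS as $\tau\to0$.
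\end{rmk}

We will need one explicit formula. For two uncontrolled players on $\R$ at initial distance $|z|$, the Tanaka and Skorokhod formulas show that $2L_{12}(t)$ has the law of $(\sqrt{2t}\,|\mathcal N|-|z|)^+$, where $\mathcal N$ is standard normal. If $\mathcal T$ is an independent exponential variable of mean one, then for $\kappa>0$
\begin{equation}\label{eq:two}
\E e^{-\kappa L_{12}(t)}=\Prob\big(\sqrt{2t}\,|\mathcal N|<|z|+2\mathcal T/\kappa\big).
\end{equation}

\subsection{Convexity of the value function}

From here to the end of Section 3 we also assume:
\begin{itemize}
\item[\textbf B] The state space is $\R$, all $\lambda_{ij}=1$, and all $g_i$ equal one convex function $g$.
\end{itemize}

\begin{prop}\label{prop:convex}
The function $U$ is symmetric, and it is convex on $\mathcal C=\{x_1\le\dots\le x_N\}$.
\end{prop}

\begin{rmk}
The function $e^{-\hat U}$ evolves by the Lieb--Liniger Hamiltonian \cite{LL} in imaginary time, that is, by the heat equation in $\mathcal C$ with Robin conditions. On general convex polyhedra, Robin conditions can destroy log-concavity \cite{ACH}. We use the order structure of the reflection map of Harrison and Reiman \cite{HR}, which is familiar in queueing theory.
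\end{rmk}

\begin{proof}
Symmetry is clear. Start uncontrolled players at an interior point $x$ of $\mathcal C$, and let $Y_1\le\dots\le Y_N$ be their ranked positions. There are no triple collisions, so Tanaka's formula (see \cite{BG}) gives
\[
Y_k=w_k+K_{k-1}-K_k,\qquad K_0=K_N=0,\qquad\sum_kK_k=\sum_{i<j}L_{ij}.
\]
Here $w=x+W$ for a standard Brownian motion $W$, and $K_k$ starts from $0$ and increases only when $Y_k=Y_{k+1}$. Skorokhod's lemma applied to each gap gives
\begin{equation}\label{eq:sk}
K_k(t)=\frac12\sup_{s\le t}\big(K_{k-1}(s)+K_{k+1}(s)+w_k(s)-w_{k+1}(s)\big)^+,\qquad1\le k<N.
\end{equation}
For any continuous path $w$, the right-hand side is a contraction in $K$, with factor $\cos(\pi/N)$, for the norm $\max_k\|K_k\|_\infty/\sin(\pi k/N)$. It is also nondecreasing in $K$ and jointly convex in $(K,w)$. Iterating from $K=0$ shows that each $K_k(\tau)$ is a convex Lipschitz function of $w$.

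Next let $w$ be a convex combination of two paths starting in $\mathcal C$, with solution $(K,Y)$. Let $(\bar K,\bar Y)$ be the same combination of the two solutions. Then $\bar K\ge K$, and at time $\tau$
\[
G(\bar Y)-G(Y)\ge\sum_kg'(Y_k)(\bar Y_k-Y_k)=\sum_{k<N}\big(g'(Y_{k+1})-g'(Y_k)\big)(\bar K_k-K_k)\ge0 .
\]
Thus $\Phi$ is a convex Lipschitz function of $w$. If $W$ is replaced by a piecewise linear interpolation, then $x\mapsto\E e^{-\Phi(x+W)}$ is a marginal of a log-concave function. It is therefore log-concave by Pr\'ekopa's theorem \cite{Pre}. Dominated convergence removes the interpolation.
\end{proof}

For $\rho,\eta\in\mathcal P_2(\R^N)$, let $\operatorname{Ent}\rho=\int\rho\log\rho$ and
\[
\F_N(\rho)=\frac1N\Big(\frac12\operatorname{Ent}\rho+\int U\,d\rho\Big),\qquad\mathbf d^2(\rho,\eta)=\frac1N\W_2^2(\rho,\eta).
\]

\begin{cor}\label{cor:EVI}
Let $\rho_t$ be the law of \eqref{eq:MPC}, and let $\rho_0,\eta\in\mathcal P_2(\R^N)$ be symmetric. Then for $0\le s<t$,
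\[
\mathbf d^2(\rho_t,\eta)-\mathbf d^2(\rho_s,\eta)\le2(t-s)\big(\F_N(\eta)-\F_N(\rho_t)\big).
\]
\end{cor}

\begin{proof}
The drift is bounded. So for $t>0$ the entropy of $\rho_t$ is finite, and its Fisher information is locally integrable in time \cite[Section 7.4]{BKRS}. Let $T$ be the optimal map from $\rho_t$ to $\eta$. By Proposition \ref{prop:A2}, for almost every $t$,
\[
\frac12\frac d{dt}\W_2^2(\rho_t,\eta)\le\frac12(\operatorname{Ent}\eta-\operatorname{Ent}\rho_t)+\int(T(x)-x)\cdot\nabla U(x)\,d\rho_t .
\]
By uniqueness, $T$ commutes with permutations. Monotonicity of $T$ between $x$ and a transposition of $x$ gives $(x_i-x_j)(T_i(x)-T_j(x))\ge0$. Hence $x$ and $T(x)$ lie in the same permuted copy of $\mathcal C$, and the last integrand is at most $U(T(x))-U(x)$. Finally, $2N\F_N$ is the relative entropy with respect to the reversible measure $e^{-2U}dx$, so it does not increase along $\rho_t$. Integrating in time gives the result.
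\end{proof}

\section{Relating the MPC dynamics to the BRS}

\subsection{The congestion pressure}

For $0<\theta<\infty$, $\xi\in\R^n$ and $b>0$, define
\[
V^\theta(\xi)=-\log\E_\xi\exp\Big(-\frac1\theta\sum_{i<j}L_{ij}(\theta)\Big),\qquad
a_\theta(n,b)=-\frac12\log\Big(b^{-n}\int_{[0,b]^n}e^{-2V^\theta}d\xi\Big).
\]
Let $U^0$ denote $U$ when $g=0$. Brownian scaling gives $U^0(x)=V^{N^2\tau}(Nx)$, which is where $N^2\tau$ comes from.

\begin{lem}\label{lem:boxes}
\textup{(a)} The increments $d_n=a_\theta(n+1,b)-a_\theta(n,b)$ lie in $[0,n/b]$. Hence $0\le a_\theta(n,b)\le n^2/(2b)$.

\textup{(b)} If $\xi$ is split into groups $\xi^1,\dots,\xi^k$, then $V^\theta(\xi)\ge\sum_lV^\theta(\xi^l)$.

\textup{(c)} Let $I_1,\dots,I_k$ be disjoint intervals and let $n_l\le R|I_l|$. Let the $\xi^l$ be independent, with densities proportional to $e^{-2V^\theta}$ on $I_l^{n_l}$. Then
\[
\E\Big[V^\theta(\xi)-\sum_lV^\theta(\xi^l)\Big]\le R^2e^{4R}k\sqrt\theta .
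\]
\end{lem}

\begin{proof}
Let $\gamma$ be the law of a two-sided Brownian path $\omega$ on $[-\theta,\theta]$ with $\omega(0)$ uniform on $[0,b]$. Put $v(\omega,\omega')=\theta^{-1}\int_{-\theta}^\theta\delta(\omega-\omega')\,ds$. The two halves of a path are independent given $\omega(0)$, so
\[
Z_n:=e^{-2a_\theta(n,b)}=\int e^{-\sum_{i<j}v(\omega_i,\omega_j)}\,d\gamma^{\otimes n}.
\]
Let $Q_n$ be the corresponding Gibbs probability measure. Each $\omega(s)$ has density at most $1/b$ under $\gamma$, so
\begin{equation}\label{eq:mean}
\int v(\omega,\omega')\,\gamma(d\omega)\le2/b .
\end{equation}
We have
\begin{equation}\label{eq:insert}
e^{-2d_n}=Z_{n+1}/Z_n=\E_{Q_n}\Xi,\qquad\Xi=\int e^{-\sum_iv(\omega,\omega_i)}\,\gamma(d\omega).
\end{equation}
Jensen's inequality gives $e^{-2n/b}\le\Xi\le1$, which proves (a). It also follows that
\begin{equation}\label{eq:marg}
\text{the $j$-path marginal of $Q_n$ is at most }(Z_{n-j}/Z_n)\,\gamma^{\otimes j}\le e^{2jn/b}\gamma^{\otimes j}.
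\end{equation}
Part (b) follows by dropping the local times between different groups.

For (c), take independent Gibbs measures $Q_{n_l}$, one on each interval. By Jensen's inequality given $\xi$, the left-hand side is at most the expected sum of $\theta^{-1}L_{ij}(\theta)$ over pairs in different groups. Let $p_t$ be the Gaussian density of variance $t$. By \eqref{eq:marg}, this expectation is at most
\[
R^2e^{4R}\sum_{l<l'}\frac1\theta\int_0^\theta\!\int_{I_l}\!\int_{I_{l'}}p_{2s}(x-y)\,dy\,dx\,ds
\le R^2e^{4R}k\sup_{s\le\theta}\int_{-\infty}^0\!\int_0^\infty p_{2s}(x-y)\,dy\,dx .
\]
The supremum equals $\sqrt{\theta/\pi}$.
\end{proof}

\begin{prop}\label{prop:e}
For each $\theta\in[0,\infty]$ there is a function $e_\theta\in C^1([0,\infty))$ such that
\[
a_{\theta'}(n,b)/b\to e_\theta(r)\quad\text{whenever}\quad\theta'\to\theta,\quad b\to\infty,\quad\theta'/b^2\to0,\quad n/b\to r .
\]
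It satisfies $e_\theta(0)=0$ and $0\le e_\theta'(r)\le r$, and $f_\theta(r)=\frac12r\log r+e_\theta(r)$ is convex. Moreover $e_0=0$ and $e_\infty(r)=r^2/2$. For $0<\theta<\infty$ we have $e_\theta(r)\ge c_\theta r^2$ for large $r$, with $c_\theta>0$, and
\[
e_\theta'(r)=\beta(\theta)r+O(r^2)\qquad\text{as }r\to0,
\]
where $\beta$ is given by \eqref{eq:beta} and increases strictly from $0$ to $1$.
\end{prop}

\begin{proof}
\emph{Step 1: $0<\theta<\infty$.} First take $\theta'=\theta$. We use the classical subadditivity argument \cite{Rue}. The function
\[
A(n,b)=a_\theta(n,b)+\tfrac12\log(n!/b^n)=-\tfrac12\log\Big(\frac1{n!}\int_{[0,b]^n}e^{-2V^\theta}\Big)
\]
is nonincreasing in $b$. Restrict the integral to configurations with $n_1$ and $n_2$ points in two adjacent intervals. Lemma \ref{lem:boxes}(c) and Jensen's inequality give
\begin{equation}\label{eq:sub}
A(n_1+n_2,b_1+b_2)\le A(n_1,b_1)+A(n_2,b_2)+2R^2e^{4R}\sqrt\theta\qquad\text{if }n_l\le Rb_l .
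\end{equation}
By Fekete's lemma and Stirling's formula, $a_\theta(jp,jq)/(jq)$ converges as $j\to\infty$, for all positive integers $p,q$. Monotonicity of $A$ in $b$ and the Lipschitz bound in $n$ from Lemma \ref{lem:boxes}(a) extend the convergence to all sequences with $n/b\to r$. Since $A/b\to f_\theta(r)-r/2$, inequality \eqref{eq:sub} shows that $f_\theta$ is convex.

For general $\theta'$, put $c=\sqrt{\theta/\theta'}$. By scaling, $V^{\theta'}(\xi)=-\log\E_{c\xi}\exp(-\frac c\theta\sum L_{ij}(\theta))$. Apply Jensen's inequality to this expectation and then to the integral over $\xi$. It shows that $a_{\theta'}(n,b)$ lies between $\min(c,1)$ and $\max(c,1)$ times $a_\theta(n,cb)$. Since $c\to1$, the limit is unchanged.

\emph{Step 2: $\theta=0$.} Let $\eps=(\theta')^{1/4}$. All the $v(\omega_i,\omega_j)$ vanish if the starting points are more than $2\eps$ apart and each path stays within $\eps$ of its starting point. Hence $Z_n\ge(1-4n\eps/b)^n(1-o(1))^n$, and $e_0=0$.

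\emph{Step 3: $\theta=\infty$.} The upper bound is Lemma \ref{lem:boxes}(a). For the lower bound we write $\theta$ for $\theta'$ and prove the following claim. Given $R,\eta>0$, there is $M$ such that, for all large $\theta$, any $n\le R\ell$ points in an interval of length $\ell=M\sqrt\theta$ satisfy
\begin{equation}\label{eq:claim}
V^\theta(\xi)\ge\frac{n^2}{2\ell}-\eta n .
\end{equation}
We spend the control cost to soften the interaction, as is done with the kinetic energy of a Bose gas \cite{LSY}. We may assume that $V^\theta(\xi)\le Rn/2$. Lemma \ref{lem:value} gives a control with $V^\theta(\xi)=\E[\frac12\int|u|^2+\theta^{-1}\sum L_{ij}(\theta)]$. Put $\eps=\theta^{1/4}$ and
\[
\varphi(z)=\eps^{-1}(1-|z|/\eps)^+,\qquad\chi(z)=-\tfrac\eps6\big((1-|z|/\eps)^+\big)^3 .
\]
Then $\chi''=\delta-\varphi$ and $(\chi')^2\le\eps\varphi/4$. The sums $\Theta=\sum_{i<j}\chi(x_i-x_j)$ and $F=\sum_{i<j}\varphi(x_i-x_j)$ satisfy $-\eps n^2/12\le\Theta\le0$ and $|\nabla\Theta|^2\le n\eps F/2$. Tanaka's formula gives
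\[
\E\sum_{i<j}L_{ij}(\theta)=\E\int_0^\theta(F-u\cdot\nabla\Theta)\,ds+\E\Theta(X(\theta))-\Theta(\xi).
\]
Completing the square in $u$, we obtain
\begin{equation}\label{eq:soft}
V^\theta(\xi)\ge\Big(1-\frac{n\eps}{4\theta}\Big)\frac1\theta\int_0^\theta\E F(X(s))\,ds-\frac{\eps n^2}{12\theta},
\end{equation}
where $n\eps/\theta\le RM\theta^{-1/4}\to0$.

Let $n_s$ count the players with $|X_i(s)-\xi_i|\le\sqrt{M\theta}$. Since $\E|X(s)-\xi|^2\le2n\theta(1+R)$, we have $\E n_s\ge n(1-2(1+R)/M)$. Summing over these players only and using the Cauchy--Schwarz inequality,
\[
2F+\frac n\eps\ge\int\Big(\sum_i\eps^{-1}\mathbf 1_{[X_i,X_i+\eps]}\Big)^2\ge\frac{n_s^2}{\ell+2\sqrt{M\theta}+\eps}.
\]
With \eqref{eq:soft} this gives $V^\theta(\xi)\ge n^2/(2\ell)-(C_RM^{-1/2}+o(1))n$, which proves \eqref{eq:claim}.

Now fix $r>0$ and take $R=6r$. Any number $n$ of points in an interval of length $\ell$ satisfy $V^\theta\ge(r-\eta)n-r^2\ell/2$. For $n\le R\ell$ this follows directly from \eqref{eq:claim}. For larger $n$, split the points into groups of size between $2r\ell$ and $6r\ell$, and use \eqref{eq:claim} and Lemma \ref{lem:boxes}(b). Covering $[0,b]$ by such intervals gives $V^\theta\ge(r-\eta)n-r^2(b+\ell)/2$ on $[0,b]^n$. Since $\ell/b\to0$ and $\eta$ is arbitrary, $e_\infty(r)=r^2/2$.

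In the remaining steps $\theta\in(0,\infty)$ is fixed.

\emph{Step 4: differentiability.} This is Ginibre's argument \cite{Gin}. Insert two paths as in \eqref{eq:insert}, and use $e^{-v}\ge1-v$ and \eqref{eq:mean} for their mutual interaction. We get
\[
Z_{n+2}/Z_n\ge\E_{Q_n}[\Xi^2-2\Xi/b]\ge e^{-2d_n}(e^{-2d_n}-2/b).
\]
So $e^{-2d_{n+1}}\ge e^{-2d_n}-2/b$, and $d_{n+1}-d_n\le C_R/b$ for $n\le Rb$ and large $b$. Thus $a_\theta(n,b)-C_Rn^2/(2b)$ is concave in $n$ in this range, and $e_\theta-C_Rr^2/2$ is concave on $[0,R]$. As $f_\theta$ is convex, $e_\theta$ is $C^1$ on $(0,\infty)$. Slopes of concave functions converge where the limit is differentiable, so $d_n\to e_\theta'(r)$. In particular $0\le e_\theta'(r)\le r$, and $e_\theta$ is $C^1$ up to $0$.

\emph{Step 5: low density.} With $y_i=1-e^{-v(\omega,\omega_i)}$, we have
\[
\sum_iy_i-\sum_{i<j}y_iy_j\le1-e^{-\sum_iv(\omega,\omega_i)}\le\sum_iy_i .
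\]
Integrate against $\gamma\otimes Q_n$, with $n\le b$. By \eqref{eq:mean} and \eqref{eq:marg}, the double sum contributes $O(n^2/b^2)$. By \eqref{eq:marg}, the one-path marginal of $Q_n$ is within $O(n/b)$ of $\gamma$ in total variation. Hence
\[
1-e^{-2d_n}=n\iint(1-e^{-v})\,d\gamma\,d\gamma+O(n^2/b^2).
\]
As $b\to\infty$, $b$ times the law of $\omega(0)-\omega'(0)$ increases to Lebesgue measure. That measure is reversible for Brownian motion, so we may start the difference at time $-\theta$. Formula \eqref{eq:two}, with $t=2\theta$ and $\kappa=1/\theta$, then gives
\[
b\iint(1-e^{-v})\,d\gamma\,d\gamma\to\int_\R\Prob\big(2\sqrt\theta|\mathcal N|>|z|+2\theta\mathcal T\big)dz=:2\beta(\theta).
\]
Therefore $e_\theta'(r)=\beta(\theta)r+O(r^2)$. With $y=|\mathcal N|/\sqrt\theta$,
\[
\beta(\theta)=2\theta\,\E[y-1+e^{-y}]=2\,\E\Big[\mathcal N^2\int_0^1(1-s)e^{-sy}ds\Big].
\]
The first expression is \eqref{eq:beta}. The second increases strictly from $0$ to $1$ with $\theta$.

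\emph{Step 6: high density.} Let $n/b\to r$, with $r\ge1$ and $\theta r^2\ge1$, and let $\xi\in[0,b]^n$. Divide $[0,\theta]$ into $\lceil\theta r^2\rceil$ equal steps, each of length at least $1/(2r^2)$. The probability that half of the uncontrolled players ever leave $[-b,2b]$ is at most $2^n(4e^{-b^2/(2\theta)})^{n/2}$, which is superexponentially small in $n$.

If at least $n/2$ players are in $[-b,2b]$ at the start of a step, then pairing neighbours gives at least $n/8$ disjoint pairs at distance at most $30/r$, for large $n$. By \eqref{eq:two}, each pair contributes a factor at most
\[
1-\Prob(|\mathcal N|>31)\,\Prob(2\theta\mathcal T<1/r)\le1-c/r
\]
during that step, where $c>0$ depends only on $\theta$. By the Markov property, $e^{-V^\theta(\xi)}\le e^{-c\theta rn/8}$ up to the superexponentially small term. Hence $e_\theta(r)\ge c\theta r^2/8$.
\end{proof}

\begin{defn}
The pressure is $P_\theta(r)=rf_\theta'(r)-f_\theta(r)$. The free energy of $m\in\mathcal P_2(\R)$ is
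\[
\F(m)=\int f_\theta(m)\,dx+\int g\,dm,
\]
and it is $+\infty$ if $m$ has no density. We write $m^\theta_t$ for the gradient flow of $\F$ starting at $m_0$.
\end{defn}

By Proposition \ref{prop:e}, $P_\theta$ is continuous and nondecreasing and has the expansion stated in the Introduction. Also $f_\theta$ satisfies the hypotheses of Proposition \ref{prop:A1}. Indeed, for $\theta>0$ the doubling condition holds because $f_\theta$ is comparable to $r^2$ at infinity. So $m^\theta$ is well defined and solves \eqref{eq:limit}.

\subsection{Mean field limit of the free energy}

We now fix a sequence along which
\begin{equation}\label{eq:regime}
N\to\infty,\qquad\tau\to0,\qquad N^2\tau\to\theta\in[0,\infty].
\end{equation}
Write $\mu=\mu_x=\frac1N\sum_i\delta_{x_i}$, and let $q_m$ be the quantile function of $m$. We call a sequence $\rho^N\in\mathcal P_2(\R^N)$ \emph{bounded} if $\E_{\rho^N}|x|^2/N$ is bounded.

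\begin{lem}\label{lem:gamma}
\textup{(i)} If $\F(m)<\infty$, there are symmetric $\eta^N$ with $\E_{\eta^N}\W_2^2(\mu,m)\to0$ and $\limsup\F_N(\eta^N)\le\F(m)$.

\textup{(ii)} Suppose that $\F\ge\Lambda$ on $\mathcal P_2(\R)$, where $\Lambda(m)=c+\int_0^1\zeta q_m$ and $\zeta\in L^2(0,1)$. Then every bounded sequence satisfies $\liminf\big(\F_N(\rho^N)-\E_{\rho^N}\Lambda(\mu)\big)\ge0$.
\end{lem}

\begin{proof}
A superscript $0$ on $J$, $U$, $\F_N$ or $\F$ means that $g$ is replaced by $0$. For any control,
\[
|J(u)-J^0(u)-G(x)|\le\|g'\|_\infty\sum_i\E|X_i(\tau)-x_i|\le C\sqrt\tau\,(N+J^0(u)).
\]
Minimising gives $|U-U^0-G|\le C\sqrt\tau(N+U^0)$ for small $\tau$. Also $\operatorname{Ent}\rho\ge-N\log2-\E_\rho\sum|x_i|$, so
\begin{equation}\label{eq:coercive}
\F_N(\rho)\ge-C-C\big(\E_\rho|x|^2/N\big)^{1/2}.
\end{equation}
Consider a bounded sequence on which either $\F_N$ or $\F_N^0$ is bounded above. The same estimates show that $\E U^0/N$ is bounded, and so
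\begin{equation}\label{eq:g}
\F_N=\F_N^0+\E\int g\,d\mu+o(1).
\end{equation}

For an integer $R\ge1$, divide $[-R,R)$ into intervals $I_1,\dots,I_k$ of length $1/R$, and let $I_0$ be the complement. Let $\Pi m$ spread the mass $m(I_l)$ uniformly over $I_l$ for $l\ge1$, and the mass $m(I_0)$ uniformly over $[R,R+1]$. Writing $M_2$ for the second moment,
\begin{equation}\label{eq:Pi}
\W_1(\Pi m,m)\le\frac{1+3M_2(m)}R,\qquad M_2(\Pi m)\le2M_2(m)+2 .
\end{equation}
Also $\Pi m\to m$ in $\W_2$ as $R\to\infty$. Below we write $V$ and $a$ for $V^{N^2\tau}$ and $a_{N^2\tau}$.

(i) Divide $[R,R+1]$ into intervals of length $1/R$ as well. Choose integers $n_l$ with sum $N$ and $n_l/N\to\Pi m(I_l)$. Take independent groups $x^l$ with densities proportional to $e^{-2V(Nx^l)}$ on $I_l^{n_l}$, and let $\eta^N$ be their joint law after a uniformly random relabelling. Computing the entropy and using Lemma \ref{lem:boxes}(c),
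\[
N\F_N^0(\eta^N)\le\sum_l\Big(a(n_l,N|I_l|)-\frac{n_l}2\log|I_l|\Big)-\frac12\log\frac{N!}{\prod n_l!}+C_RN\sqrt\tau .
\]
Proposition \ref{prop:e} and Stirling's formula give $\limsup\F_N^0(\eta^N)\le\F^0(\Pi m)$. By construction, $\limsup\E\W_2^2(\mu,\Pi m)\le R^{-2}$. Jensen's inequality gives $\limsup_{R\to\infty}\F^0(\Pi m)\le\F^0(m)$. A diagonal argument and \eqref{eq:g} complete the proof.

(ii) We may assume that $\F_N(\rho^N)$ is bounded above. Put
\[
\mathcal S(\mu)=\sum_{l\ge1}|I_l|\,f_\theta\Big(\frac{\mu(I_l)}{|I_l|}\Big)-\frac12\int_{I_0}|x|\,d\mu .
\]
Consider the set of $x$ with $n_l=Np_l$ points in $I_l$, for $0\le l\le k$. By Lemma \ref{lem:boxes}(b), the integral of $e^{2N\mathcal S(\mu_x)-2U^0(x)}$ over this set is at most
\[
\frac{N!}{\prod_{l\ge0}n_l!}\,(2e^{-R})^{n_0}\prod_{l\ge1}p_l^{n_l}\exp\Big(2N|I_l|\,e_\theta(p_l/|I_l|)-2a(n_l,N|I_l|)\Big).
\]
Proposition \ref{prop:e} holds along every sequence of densities that converges in $[0,R]$, so the exponents are $o(N)$ uniformly in the $n_l$. The multinomial coefficient is at most $\prod_{l\ge0}p_l^{-n_l}$. The whole expression is therefore at most
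\[
(2e^{-R}/p_0)^{Np_0}e^{o(N)}\le\exp(Ne^{-R}+o(N)).
\]
There are polynomially many choices of $(n_l)$, so the Gibbs variational inequality gives
\[
\F_N^0(\rho^N)\ge\E\mathcal S(\mu)-e^{-R}-o(1).
\]
Since $f_\theta(s)\le s$ on $[0,1]$, we have $\E\mathcal S(\mu)\ge\E\F^0(\Pi\mu)-C/R$. By \eqref{eq:g} and \eqref{eq:Pi},
\[
\F_N(\rho^N)\ge\E\F(\Pi\mu)-C/R-o(1)\ge\E\Lambda(\Pi\mu)-C/R-o(1).
\]
For any bounded $\tilde\zeta$, \eqref{eq:Pi} also gives $\E|\Lambda(\Pi\mu)-\Lambda(\mu)|\le C\|\tilde\zeta\|_\infty/R+C\|\zeta-\tilde\zeta\|_2$. Let $N\to\infty$, then $R\to\infty$, and then $\tilde\zeta\to\zeta$.
\end{proof}

\subsection{The joint limit of the player dynamics}

Our last assumption concerns the initial positions. It holds, for example, if they are independent with law $m_0$.
\begin{itemize}
\item[\textbf C] $X(0)$ is independent of $B$, its law depends only on $N$, and $\E\W_2^2(\mu_{X(0)},m_0)\to0$ for some $m_0\in\mathcal P_2(\R)$.
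\end{itemize}

\begin{thm}\label{thm:main}
Assume \textbf{A}--\textbf{C}, and let $X$ solve \eqref{eq:MPC}. Along any sequence satisfying \eqref{eq:regime},
\[
\E\,\W_2^2\big(\mu_{X(t)},m_t^\theta\big)\to0\qquad\text{for every }t\ge0 .
\]
For every $m_0$, the curves $m^\theta$, $\theta\in[0,\infty]$, are pairwise distinct. In particular, the limit is the BRS flow $m^\infty$ if and only if $N^2\tau\to\infty$.
\end{thm}

\begin{proof}
After a random relabelling, the law $\rho_t^N$ of $X(t)$ is symmetric. For symmetric $\rho$ and $\eta$, the quantity $\mathbf d^2(\rho,\eta)$ is the infimum of $\E\W_2^2(\mu_x,\mu_y)$ over couplings. To see this, order both vectors and apply a common random permutation. Hence, for every $m\in\mathcal P_2(\R)$,
\begin{equation}\label{eq:tri}
\Big|\mathbf d(\rho,\eta)-\big(\E_\rho\W_2^2(\mu,m)\big)^{1/2}\Big|\le\big(\E_\eta\W_2^2(\mu,m)\big)^{1/2}.
\end{equation}
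Fix $t>0$, a step $h=t/n$, and $\nu_0$ with $\F(\nu_0)<\infty$. Let $\nu_k$ be the implicit Euler iterates of Proposition \ref{prop:A1}, and put $D_k=\E\W_2^2(\mu_{X(kh)},\nu_k)$. We show by induction that the $D_k$ are bounded in $N$ and that
\begin{equation}\label{eq:step}
D_{k+1}\le D_k+2h\big(\F(\nu_k)-\F(\nu_{k+1})\big)+o(1).
\end{equation}
Let $\eta^N$ be given by Lemma \ref{lem:gamma}(i) for $\nu_k$, and write $\rho=\rho^N_{(k+1)h}$. Corollary \ref{cor:EVI} and \eqref{eq:tri} give
\begin{equation}\label{eq:one}
\mathbf d^2(\rho,\eta^N)+2h\F_N(\rho)\le D_k+2h\F(\nu_k)+o(1).
\end{equation}
By \eqref{eq:coercive} the sequence $\rho$ is bounded, so $\mathbf d^2(\rho,\eta^N)=\E_\rho\W_2^2(\mu,\nu_k)+o(1)$. The right-hand side of \eqref{eq:JKO} is affine in $q_m$, so Lemma \ref{lem:gamma}(ii) applies to it and gives
\[
2h\F_N(\rho)\ge2h\F(\nu_{k+1})+D_{k+1}-\E_\rho\W_2^2(\mu,\nu_k)-o(1).
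\]
Substituting into \eqref{eq:one} proves \eqref{eq:step}. Summing over $k$,
\[
\limsup\E\W_2^2(\mu_{X(t)},\nu_n)\le\W_2^2(m_0,\nu_0)+2h\big(\F(\nu_0)-\F(\nu_n)\big).
\]
As $n\to\infty$, $\nu_n$ converges to the gradient flow $S_t\nu_0$, and $\F(\nu_n)$ stays bounded below. Hence $\limsup\E\W_2^2(\mu_{X(t)},S_t\nu_0)\le\W_2^2(m_0,\nu_0)$. Since $S_t$ is a contraction, letting $\nu_0\to m_0$ proves the convergence.

Now suppose that $m^\theta=m^{\theta'}=m$ with $\theta>\theta'$. Then $m_t\in L^2$ for $t>0$, because $\theta>0$ and the free energy is finite. Subtracting the two equations shows that, for almost every $t$, the function $(P_\theta-P_{\theta'})(m_t)$ is affine in $x$. It is integrable, so it vanishes.

For almost every $t$, the function $P_\theta(m_t)$ is continuous, integrable and not identically zero. Since $P_\theta$ is nondecreasing and $P_\theta(r)\sim r/2$ at $0$, the set $\{0<m_t<\eps\}$ has positive measure for every $\eps>0$. But $P_\theta(r)>P_{\theta'}(r)$ for small $r>0$, because $\beta(\theta)>\beta(\theta')$, where $\beta(0)=0$ and $\beta(\infty)=1$. This is a contradiction.
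\end{proof}

\begin{cor}
Under \textbf{A}--\textbf{C} the two routes round the square have different limits. For every $t$,
\[
\lim_{\tau\to0}\limsup_{N\to\infty}\E\W_2^2(\mu_{X(t)},m_t^\infty)=0,\qquad
\lim_{N\to\infty}\limsup_{\tau\to0}\E\W_2^2(\mu_{X(t)},m_t^0)=0 .
\]
Here $m^\infty$ solves \eqref{eq:BRS}, while $m^0$ solves $\partial_tm=\frac12\partial_x^2m+\partial_x(mg')$.
\end{cor}

\begin{proof}
If either statement failed, it would fail along a sequence \eqref{eq:regime} with $\theta=\infty$ or $\theta=0$ respectively.
\end{proof}

\section{Application to two crowds}

We now work on $\T$ and assume only \textbf{A}, so the players may have different costs.

\subsection{The short-horizon limit for fixed $N$}

Let $\Gamma_{ij}=\{x\in\T^N:x_i=x_j\}$, with its uniform probability measure $\sigma_{ij}$, and let $\Omega=\T^N\setminus\bigcup\Gamma_{ij}$. Near $\Gamma_{ij}$ we write $x=y+z(\mathbf e_i-\mathbf e_j)/2$ with $y\in\Gamma_{ij}$. Then $z=x_i-x_j$ and $dx=dz\,\sigma_{ij}(dy)$. A function $f\in H^1(\Omega)$ has a jump $[f]_{ij}(y)=f(y,0+)-f(y,0-)$.

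\begin{thm}\label{thm:fixedN}
Fix $N$ and an absolutely continuous initial law on $\T^N$. As $\tau\to0$, the finite-dimensional distributions of \eqref{eq:MPC} converge to those of the Markov process whose Dirichlet form on $L^2(e^{-2G}dx)$ is
\[
\mathcal E(f)=\frac12\int_\Omega|\nabla f|^2e^{-2G}dx+\sum_{i<j}\frac N{\pi\lambda_{ij}}\int[f]_{ij}^2\,e^{-2G}d\sigma_{ij},\qquad f\in H^1(\Omega).
\]
\end{thm}

\begin{rmk}
The generator is $\frac12\Delta-\nabla G\cdot\nabla$ in $\Omega$, with the condition
\begin{equation}\label{eq:bc}
(\partial_i-\partial_j)f=\frac{2N}{\pi\lambda_{ij}}[f]_{ij}\qquad\text{on both sides of }\Gamma_{ij}.
\end{equation}
So players reflect off each other, and change places at a rate proportional to their collision local time. For $G=0$ and equal $\lambda_{ij}$ this is Grigorescu's particle system \cite{Gri}. It is well known that a thin barrier of finite resistance produces such a condition \cite{Lej,LS}. What the theorem adds is that the game builds such a barrier itself, and that the scaling $1/\tau$ in \eqref{eq:cost} keeps its resistance finite and positive.
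\end{rmk}

\begin{proof}
Let $\psi_\tau=e^{-U}$. The form of \eqref{eq:MPC} on $L^2(\psi_\tau^2dx)$ is $\mathcal E_\tau(f)=\frac12\int|\nabla f|^2\psi_\tau^2$, with domain $H^1(\T^N)$. Let $\Sigma$ be the set of points that lie on at least two of the $\Gamma_{ij}$.

\emph{Step 1: the barrier.} Let $\phi_\tau(z)$ be the function \eqref{eq:two} with $t=\tau$ and $\kappa=\lambda_{ij}/(N\tau)$. Put $k=\kappa\sqrt\tau$, which tends to infinity, and $z=2s/\kappa$. Then
\[
k\phi_\tau=k\,\Prob\big(|\mathcal N|<\sqrt2(|s|+\mathcal T)/k\big)\to\frac2{\sqrt\pi}(1+|s|),
\]
and $k\phi_\tau\ge c(1+|s|)$ for $|s|\le k/2$. By dominated convergence,
\begin{equation}\label{eq:res}
\int_{-\sqrt\tau}^{\sqrt\tau}\frac{dz}{\phi_\tau^2}=2\kappa\tau\int_{-k/2}^{k/2}\frac{ds}{(k\phi_\tau)^2}\to\frac{\pi\lambda_{ij}}N=:\mathcal R_{ij}.
\end{equation}
For $|z|\ge\sqrt\tau$ we have $\phi_\tau\ge c$, and $\phi_\tau(z)\to1$ for $z\ne0$. Hence $\int_{-\eps}^\eps\phi_\tau^{-2}\to\mathcal R_{ij}+2\eps$ for fixed $\eps>0$.

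The probability that some uncontrolled player moves further than $\tau^{1/4}$ within the horizon is $O(e^{-c/\sqrt\tau})$, whereas $\phi_\tau\ge c\sqrt\tau$. Therefore
\begin{equation}\label{eq:fact}
\psi_\tau=(1+o(1))\,e^{-G}\phi_\tau(x_i-x_j)
\end{equation}
uniformly near any compact subset of $\Gamma_{ij}\setminus\Sigma$. Likewise, the $\psi_\tau$ are uniformly bounded and tend to $e^{-G}$ locally uniformly in $\Omega$.

\emph{Step 2: lower bound.} Suppose that $\psi_\tau f_\tau\rightharpoonup e^{-G}f$ in $L^2$ and that $\mathcal E_\tau(f_\tau)$ is bounded. Then $f_\tau\rightharpoonup f$ in $H^1_{\rm loc}(\Omega)$, and $f\in H^1(\Omega)$ by lower semicontinuity. Take compact sets $K_{ij}\subset\Gamma_{ij}\setminus\Sigma$. For small $\eps$, the tubes $\{y\in K_{ij},|z|\le\eps\}$ are disjoint and \eqref{eq:fact} holds in them. We have $\frac12|\nabla f_\tau|^2\ge(\partial_zf_\tau)^2$. By the Cauchy--Schwarz inequality in $z$, each tube contributes to $\mathcal E_\tau(f_\tau)$ at least
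\[
\frac{1-C\eps-o(1)}{\mathcal R_{ij}+2\eps}\int_{K_{ij}}|f_\tau(y,\eps)-f_\tau(y,-\eps)|^2e^{-2G(y)}d\sigma_{ij}.
\]
The traces at $z=\pm\eps$ converge. Outside the tubes we use weak lower semicontinuity. Letting $\tau\to0$, then $\eps\to0$, and then enlarging the $K_{ij}$, we get $\liminf\mathcal E_\tau(f_\tau)\ge\mathcal E(f)$.

\emph{Step 3: upper bound.} By the trace theorem, $\mathcal E$ is closed and its form norm is equivalent to that of $H^1(\Omega)$. The set $\Sigma$ has codimension two, and so has zero capacity. Hence the functions that vanish near $\Sigma$ and are smooth up to each side of each $\Gamma_{ij}$ are dense, and it suffices to approximate such an $f$. In the layer $|z|\le\sqrt\tau$ around $\Gamma_{ij}$, add to $f$ the function
\[
[f]_{ij}(y)\big(s_\tau(z)-\mathbf 1_{\{z>0\}}\big),\qquad s_\tau(z)=\int_{-\sqrt\tau}^z\phi_\tau^{-2}\Big/\int_{-\sqrt\tau}^{\sqrt\tau}\phi_\tau^{-2}.
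\]
For small $\tau$ these corrections have disjoint supports. The result $f_\tau$ lies in $H^1(\T^N)$, and $\psi_\tau f_\tau\to e^{-G}f$ in $L^2$. On the support of a correction, $\nabla f_\tau=[f]_{ij}s_\tau'(\mathbf e_i-\mathbf e_j)+O(1)$. By \eqref{eq:res}, $\int(s_\tau')^2\phi_\tau^2dz\to1/\mathcal R_{ij}$. With \eqref{eq:fact} this gives $\mathcal E_\tau(f_\tau)\to\mathcal E(f)$.

\emph{Step 4: conclusion.} Steps 2 and 3 say that the forms $F\mapsto\mathcal E_\tau(F/\psi_\tau)$ converge to $F\mapsto\mathcal E(e^GF)$ on $L^2(dx)$ in the sense of Mosco. This is equivalent to strong convergence of their semigroups \cite{Mos}. Let $T_t^\tau$ and $T_t$ be the Markov semigroups of $\mathcal E_\tau$ and $\mathcal E$. It follows that if $h_\tau\to h$ boundedly and in measure, then $T^\tau_th_\tau\to T_th$ in the same sense. Iterating over finitely many times and integrating against the initial density proves the theorem.
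\end{proof}

\subsection{Aversion between two populations}

Following \cite[Section 4.2]{Barker}, divide the players into two populations. Take $\lambda_{ij}=1$ within a population, $\lambda_{ij}=\lambda>0$ between populations, and $g_i=0$. The BRS system proposed there is
\begin{equation}\label{eq:BRS2}
\partial_tm_a=\tfrac12\partial_x^2m_a+\partial_x\big(m_a\,\partial_x(m_a+\lambda m_{3-a})\big),\qquad a=1,2 .
\end{equation}

\begin{cor}
Suppose that the initial laws on $\T^N$ have entropy at most $CN$. Suppose also that the initial empirical measures of the two populations, normalised by $N$, converge weakly in probability to a pair of densities. Let $\tau\to0$ first. Then, as $N\to\infty$, the laws of the pair of empirical measure processes are tight on bounded time intervals. Every limit point is concentrated on weak solutions, with these initial densities, of the Maxwell--Stefan system
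\begin{equation}\label{eq:MS}
\partial_tm_a=\frac12\partial_x\Big(\frac{2\,\partial_xm_a+\pi\lambda\,m_a\,\partial_x(m_1+m_2)}{2+\pi\lambda(m_1+m_2)}\Big),\qquad a=1,2 .
\end{equation}
\end{cor}

\begin{proof}
Seo \cite[Theorem 2.6]{Seo} treats Brownian particles of two types on $\T$, with the condition $(\partial_i-\partial_j)f=\alpha N[f]_{ij}$ between types and arbitrary positive constants within a type. Under the stated hypotheses, and with unit diffusivities, he proves tightness and shows that limit points are concentrated on weak solutions of
\[
\partial_tm_a=\frac12\partial_x\Big(\frac{\alpha\,\partial_xm_a+m_a\,\partial_x(m_1+m_2)}{\alpha+m_1+m_2}\Big).
\]
By Theorem \ref{thm:fixedN} and \eqref{eq:bc}, our limit process is his, with $\alpha=2/(\pi\lambda)$.
\end{proof}

The two systems behave very differently. The diffusion matrix of \eqref{eq:BRS2} has a negative eigenvalue when $\lambda^2m_1m_2>(\frac12+m_1)(\frac12+m_2)$, so strong aversion destabilises a mixed crowd. The eigenvalues for \eqref{eq:MS} are $1/2$ and $1/(2+\pi\lambda(m_1+m_2))$. There, aversion slows mixing down, but the system stays parabolic for every $\lambda$.

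\section{Conclusion and future perspectives}

In the one-dimensional game studied here, a short horizon and a large population are not enough to justify the BRS. The horizon must also be long compared with $N^{-2}$, the time a player needs to diffuse to a neighbour. At that scale the pressure is $P_\theta$. Below it, congestion has no effect on the density of a single population, although Section 4 shows that it can still hinder overtaking.

We have not treated closed-loop equilibria, which \cite{Barker} uses for the $N$-player game, or controls that are frozen over each window. With singular costs in one dimension, the information available to the players can affect the limit \cite{CCP}. So $P_\theta$ and the constant in \eqref{eq:bc} may well change in those settings. The joint limit for two populations, or for a non-convex terminal cost, also remains open, since Proposition \ref{prop:convex} does not cover these cases.

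\appendix
\section*{Appendix}
\section{Gradient flows in the space of measures}

The following results are taken from \cite{AGS}. We write $\mathcal P_2$ for the probability measures with finite second moment, and $\W_p$ for the Wasserstein distances. On the line, $\W_p(m,m')=\|q_m-q_{m'}\|_{L^p(0,1)}$.

\begin{prop}[{\cite[Theorems 4.0.4, 4.1.2 and 11.2.8]{AGS}}]\label{prop:A1}
Let $f$ be convex and continuous on $[0,\infty)$ and differentiable on $(0,\infty)$, with $f(0)=0$ and $f(r)\ge\frac12r\log r$. Assume the doubling condition $f(r+s)\le C(1+f(r)+f(s))$. Let $g$ be convex, $C^1$ and Lipschitz, and put $\F(m)=\int f(m)+\int g\,dm$ on $\mathcal P_2(\R)$.

For $h>0$, the functional $\F+\W_2^2(\cdot,\nu_k)/(2h)$ has a unique minimiser $\nu_{k+1}$, and
\begin{equation}\label{eq:JKO}
\F(m)\ge\F(\nu_{k+1})+\frac{\W_2^2(m,\nu_{k+1})-\W_2^2(m,\nu_k)}{2h}\qquad\text{for all }m\in\mathcal P_2(\R).
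\end{equation}
With $h=t/n$, the iterates $\nu_n$ converge in $\W_2$ to a limit $S_t\nu_0$, called the gradient flow. The maps $S_t$ form a contraction semigroup on $\mathcal P_2(\R)$. The curve $m_t=S_tm_0$ has finite free energy for $t>0$. With $P=rf'-f$, it satisfies $P(m)\in L^1_{\rm loc}((0,\infty);W^{1,1}_{\rm loc}(\R))$ and solves $\partial_tm=\partial_x^2P(m)+\partial_x(mg')$ in the sense of distributions.
\end{prop}

\begin{prop}[{\cite[Sections 8.3, 8.4 and 10.4]{AGS}}]\label{prop:A2}
Let $\rho_t\in\mathcal P_2(\R^N)$ be a continuous curve of densities solving $\partial_t\rho+\nabla\cdot(\rho v)=0$, with $\int|v_t|^2d\rho_t$ locally integrable in time. Let $T$ be the optimal map from $\rho_t$ to $\eta\in\mathcal P_2(\R^N)$. For almost every $t$,
\[
\frac12\frac d{dt}\W_2^2(\rho_t,\eta)=\int(x-T(x))\cdot v_t\,d\rho_t .
\]
If $\rho_t$ has finite entropy and Fisher information, then $\int(T(x)-x)\cdot\nabla\log\rho_t\,d\rho_t\le\operatorname{Ent}\eta-\operatorname{Ent}\rho_t$.
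\end{prop}

In Corollary \ref{cor:EVI} this is used with $v=-\frac12\nabla\log\rho-\nabla U$.

\end{document}
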